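\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\secref}[1]{Section~\ref{#1}}
\newcommand{\localpoly}{\mathcal{M}_L}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof that Tightness of\\ LP Relaxations Generalizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear programming (LP) relaxations are a standard tool for inference in
structured prediction, and on real data they frequently return an exact
answer. Meshi, Mahdavi, Weller and Sontag proved that this property carries
over from training to test instances. We give a short, self-contained proof of
their theorem, with explicit constants and with the factor $q^{1.5}$ reduced
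to $q$, the number of LP variables. A three-line inequality replaces a training
instance by a single random feature vector, and one pass over the sample then
gives the bound. The proof needs no symmetrization, no Rademacher complexity,
and no inequality of Khintchine or Slepian type.
\end{abstract}

\section{Introduction}
A structured predictor chooses a parse tree, a segmentation or a set of labels
by solving an integer program. This is NP-hard in general, so one often solves
an LP relaxation instead. The relaxation is \emph{tight} on an instance if it
has an integral optimal solution. \citet{meshi16} set out to explain why
learned models are tight so often. Their main theorem says that a model which
is tight, with a margin, on most of a large training set is also tight on most
future inputs. The bound holds uniformly over a ball of weight vectors, is
independent of their dimension, and has no logarithmic factor in the sample
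size.

The purpose of this paper is to prove that theorem directly. The difficulty is
that tightness is a non-linear function of all the scores of an instance at
once. We show that, as far as overfitting is concerned, a training instance
does no more harm than a \emph{linear} function given by one of its feature
vectors, picked at random, rescaled and given a random sign. For linear
functions the question reduces to the length of a random walk. The resulting
proof takes about a page and relies on no outside result from learning theory.

\section{Related Work}
The theorem we prove is Theorem~4.1 of \citet{meshi16}.%
\footnote{Our numbering and comparison refer to the arXiv version. An extended
journal version appeared as \citet{meshi19}.}
Its original proof combines the Rademacher risk bound and the contraction
inequality in \citet[Theorems 8 and 12]{bartlett02}, a complexity estimate of
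\citet{weiss10}, and a Euclidean Lipschitz constant $\sqrt q/\gamma$ for the
loss (see \secref{sec:background} for notation). The contraction inequality
quoted there concerns functions of one real variable, whereas the loss depends
on $q$ scores, so a vector version is required.

The closest work to ours supplies this version. \citet{maurer16} and,
independently, \citet{cortes16} proved a vector contraction inequality that
avoids the earlier route through Slepian's lemma. With the Lipschitz constant
above it gives the complexity term $2\sqrt2\,qB\hat R/(\gamma\sqrt M)$, so we
do not claim the linear dependence on $q$ as new. This is the simplest previous
proof known to us. Written out in full, it consists of:
(i) McDiarmid's inequality \citep{mcdiarmid89}, proved by an induction over the
sample using Hoeffding's lemma;
(ii) symmetrization with a ghost sample;
(iii) Khintchine's inequality, or its Gaussian counterpart, to express a
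Euclidean norm through random linear forms;
(iv) a two-point comparison, following \citet{meir03}, and a second induction
over the sample; and
(v) a second-moment computation.

Our proof removes steps (ii) and (iii), and has one induction instead of two.
Step (ii) disappears because we take one of the two points in the comparison to
be the maximizer of a suitable \emph{population} objective. Step (iii)
disappears because the loss is Lipschitz in the $\ell_1$ norm, which is, up to
scale, already an average over coordinates. These two observations are our
contribution. We keep step (v), Hoeffding's lemma, and the pairing of two points
with opposite signs due to \citet{meir03}, which is the last line of
\eqref{eq:chain} below.

Finally, the way we organize the induction has several precedents. Exchanging
summands one at a time is Lindeberg's method, and our tail estimate is the usual
exponential argument of \citet{hoeffding63} and \citet{azuma67}. Potentials in
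which unseen data are replaced by random linear terms appear in online learning
as \emph{random playout} \citep{rakhlin12}. In that setting, linear
perturbations are used to control non-convex Lipschitz costs by
\citet{agarwal19}, \citet{suggala20} and \citet[Theorem 14.2]{hazan}, the last
of which also argues through the optimal perturbed value.

\section{Background}
\label{sec:background}
Here we recall the setting of \citet{meshi16}. The score of an output $y$ for
an input $x$ is a sum of terms $w_c^\top\phi_c(x,y_c)$, one for each factor $c$
(singletons included). We number the pairs $(c,y_c)$ by $k=1,\ldots,q$, and
write $\phi_k(x)\in\reals^d$ for the corresponding feature vector, padded with
zeros outside the block $w_c$. The score vector $\theta_x\in\reals^q$ then has
entries $w^\top\phi_k(x)$.

The relaxation maximizes $\theta^\top\mu$ over the local marginal polytope
$\localpoly$, whose points are collections of locally consistent probability
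distributions, one for each factor. In particular,
$\localpoly\subseteq[0,1]^q$. Let $\mathcal{M}^I$ and $\mathcal{M}^F$ be its
integral and fractional vertices, and put
\[
I^*(\theta)=\max_{\mu\in\mathcal{M}^I}\theta^\top\mu,\qquad
F^*(\theta)=\max_{\mu\in\mathcal{M}^F}\theta^\top\mu,\qquad
D(\theta)=F^*(\theta)-I^*(\theta).
\]
The relaxation fails to be tight exactly when $D(\theta)>0$. For a margin
$\gamma>0$, the \emph{fractionality loss} and the \emph{ramp loss} are
\[
\mathcal{L}(\theta)=\mathbf{1}\{D(\theta)>0\},\qquad
\varphi_\gamma(\theta)=\min\bigl\{1,\max\{0,\,1+D(\theta)/\gamma\}\bigr\},
\]
so that $0\le\mathcal{L}\le\varphi_\gamma\le1$.%
\footnote{If $\mathcal{M}^F=\emptyset$, then $D=-\infty$, both losses vanish,
and there is nothing to prove. We exclude this case from now on.}
Write $\hat\expect_M$ for the average over $M$ independent inputs drawn from a
distribution $P$. For features of norm at most $\hat R$, the theorem of
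\citet{meshi16} states that with probability at least $1-\delta$, for all
$\|w\|_2\le B$,
\begin{equation}
\label{eq:original}
\expect_P[\mathcal{L}(\theta_X)]\le\hat\expect_M[\varphi_\gamma(\theta_X)]
+O\!\left(\frac{q^{1.5}B\hat R}{\gamma\sqrt M}\right)
+\sqrt{\frac{8\ln(2/\delta)}{M}}~.
\end{equation}

\section{Analysis}
The argument has two parts. In \secref{sec:single} we replace one training
instance by a random linear function, and in \secref{sec:generalization} we do
so for each instance in turn. All maxima over weights are taken on the ball
$W=\{w\in\reals^d:\|w\|_2\le B\}$, and $\|\phi_k(x)\|_2\le\hat R$ throughout.%
\footnote{Features are assumed measurable. Every function that we maximize is
bounded and is continuous in $w$. Its maximum is therefore attained, and is
measurable, being a supremum over a countable dense subset of $W$.}

\subsection{A Single Training Instance}
\label{sec:single}
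We regard the ramp loss, its mean, and their difference as functions of the
weights:
\[
f_x(w)=\varphi_\gamma(\theta_x),\qquad
\bar f(w)=\expect_P[f_X(w)],\qquad
g_x(w)=\bar f(w)-f_x(w).
\]
Since all vertices lie in $[0,1]^q$, raising one score by $t\ge0$ raises each of
$F^*$ and $I^*$ by an amount in $[0,t]$. Hence it changes $D$ by at most $t$,
and $\varphi_\gamma$ by at most $t/\gamma$. Changing the scores one at a time
gives
\begin{equation}
\label{eq:lipschitz}
|f_x(w)-f_x(u)|\le\frac1\gamma\sum_{k=1}^q|\phi_k(x)^\top(w-u)|
\qquad\text{for all } w,u\in W.
\end{equation}
Let $z_k(x)=(2q/\gamma)\,\phi_k(x)$. Define a random vector $Z$ by drawing
$X\sim P$ and then choosing uniformly among the $2q$ vectors $\pm z_k(X)$. Thus
$\expect[Z]=0$ and $\|Z\|_2\le2q\hat R/\gamma$.

\begin{proposition}
\label{prop:replace}
For every continuous function $h:W\to\reals$,
\[
\expect_X\max_w\,\bigl[h(w)+g_X(w)\bigr]\;\le\;
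\expect_Z\max_w\,\bigl[h(w)+Z^\top w\bigr].
\]
\end{proposition}
\begin{proof}
Write $H(z)=\max_w[h(w)+z^\top w]$, and let $u$ maximize $h+2\bar f$, so that
$\bar f(w)-\bar f(u)\le\frac12(h(u)-h(w))$. For every $x$ and $w$,
\begin{align}
&h(w)+g_x(w)-g_x(u)\notag\\
&\quad\le\tfrac12\bigl(h(w)+h(u)\bigr)+f_x(u)-f_x(w)
&&[\text{choice of }u]\notag\\
&\quad\le\frac1{2q}\sum_{k=1}^q\Bigl(h(w)+h(u)+|z_k(x)^\top(w-u)|\Bigr)
&&[\text{\eqref{eq:lipschitz}}]\notag\\
&\quad\le\frac1{2q}\sum_{k=1}^q\Bigl(H(z_k(x))+H(-z_k(x))\Bigr).
\label{eq:chain}
\end{align}
The last step holds because the $k$th summand before it equals
$[h(w)+z^\top w]+[h(u)-z^\top u]$ for one of the two choices $z=\pm z_k(x)$.
Now maximize over $w$ and average over $x\sim P$. The right-hand side becomes
$\expect[H(Z)]$. On the left, $g_X(u)$ has mean zero, because $u$ does not
depend on $X$.
\end{proof}

\subsection{Generalization of Tightness}
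\label{sec:generalization}
The following bound implies \eqref{eq:original}, since $q\le q^{1.5}$ and
$\frac12\ln(1/\delta)\le8\ln(2/\delta)$.

\begin{theorem}
\label{thm:main}
Fix $\gamma>0$, $M\ge1$ and $0<\delta<1$, and suppose that
$\|\phi_k(x)\|_2\le\hat R$ for all $x$ and $k$. With probability at least
$1-\delta$ over independent inputs $X_1,\ldots,X_M\sim P$, all $w$ with
$\|w\|_2\le B$ satisfy
\[
\expect_P[\mathcal{L}(\theta_X)]\le\hat\expect_M[\varphi_\gamma(\theta_X)]
+\frac{2qB\hat R}{\gamma\sqrt M}+\sqrt{\frac{\ln(1/\delta)}{2M}}~.
\]
\end{theorem}
\begin{proof}
Let $Z_1,\ldots,Z_M$ be independent copies of $Z$, independent of the sample.
For $m=0,\ldots,M$, define a function of $X_1,\ldots,X_m$ by
\[
V_m=\expect_{Z_1,\ldots,Z_M}\max_w\Bigl[\,\sum_{i\le m}g_{X_i}(w)
+\sum_{i>m}Z_i^\top w\Bigr].
\]
At one end, $V_M/M$ is the largest value of
$\expect_P[\varphi_\gamma(\theta_X)]-\hat\expect_M[\varphi_\gamma(\theta_X)]$
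over $W$. At the other end, since the $Z_i$ are independent and centered,
\begin{equation}
\label{eq:start}
V_0=B\,\expect\Bigl\|\sum_iZ_i\Bigr\|_2
\le B\sqrt{M\,\expect\|Z\|_2^2}
\le\frac{2qB\hat R\sqrt M}{\gamma}~.
\end{equation}

Fix $X_1,\ldots,X_{m-1}$ and consider $V_m$ as a function of $X_m$. Its mean is
at most $V_{m-1}$: apply Proposition~\ref{prop:replace} with
$h(w)=\sum_{i<m}g_{X_i}(w)+\sum_{i>m}Z_i^\top w$, and average over
$Z_{m+1},\ldots,Z_M$. Its values lie in an interval of length $1$, because
$|g_x(w)-g_{x'}(w)|\le1$ for all $x$, $x'$ and $w$. Hoeffding's lemma%
\footnote{If $Y$ takes values in an interval of length $1$, then
$\psi(\lambda):=\ln\expect[e^{\lambda Y}]\le\lambda\expect[Y]+\lambda^2/8$
\citep{hoeffding63}. Indeed, $\psi(0)=0$, $\psi'(0)=\expect[Y]$, and
$\psi''(\lambda)$ is the variance of $Y$ under the law reweighted by
$e^{\lambda Y}$. This is at most $1/4$, as $Y$ is within $1/2$ of the midpoint
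of the interval.}
therefore gives, for every $\lambda>0$,
\[
\expect_{X_m}\bigl[e^{\lambda V_m}\bigr]\le e^{\lambda V_{m-1}+\lambda^2/8},
\qquad\text{and by induction}\qquad
\expect\bigl[e^{\lambda V_M}\bigr]\le e^{\lambda V_0+M\lambda^2/8}.
\]
Take $t=\sqrt{\ln(1/\delta)/(2M)}$ and $\lambda=4t$. By Markov's inequality,
\[
\Pr\bigl[V_M>V_0+Mt\bigr]\le e^{M\lambda^2/8-\lambda Mt}=e^{-2Mt^2}=\delta.
\]
Outside this event $V_M/M\le V_0/M+t$, and the theorem follows from
\eqref{eq:start} and $\mathcal{L}\le\varphi_\gamma$.
\end{proof}

Notice that the vertex sets entered the proof only through
\eqref{eq:lipschitz}, which holds for any two non-empty compact subsets of
$[0,1]^q$. Theorem~\ref{thm:main} thus also covers the extension pointed out by
\citet{meshi16}, in which the vertices are divided by another rule, such as
their proportion of fractional coordinates.

\section{Conclusion}
We have shown that the generalization of tightness follows from one comparison
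between a training instance and a random signed feature vector. The comparison
applies directly to the centered loss, so a single supermartingale accounts for
both the complexity term and the confidence term.

Two questions remain outside our argument. We use only that the polytope lies
in the unit cube, and finer properties of the factor graph can improve the
dependence on $q$, as they do in the accuracy bounds of \citet{cortes16}. It
would be useful to know the best possible dependence for tightness. In
addition, the ramp loss is still hard to evaluate in general, and our proof does
not address the request of \citet{meshi16} for a tractable substitute.

\end{document}
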